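\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\mypar}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Convergence For the Alternating Direction Method of
Multipliers Under Polyhedral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mota, Xavier, Aguiar, and P\"uschel showed that the Alternating Direction Method
of Multipliers (ADMM) converges to a primal-dual solution of any solvable problem
with real-valued convex costs, polyhedral constraint sets, and coupling matrices
of full column rank. We prove their full theorem in about a page. Grouped as
$(x^{k+1},y^k,\lambda^k)$, the iterates satisfy the optimality conditions up to a
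single residual. One inequality from each subproblem and a two-line computation
show that this residual vanishes, and one limit point then yields all the claims.
The argument needs no subdifferential calculus, conjugate functions, or
fixed-point theorems.
\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) goes back to Glowinski and
Marrocco~\cite{GM75} and to Gabay and Mercier~\cite{GM76}. It splits a convex
problem into two smaller ones and is now a standard tool in large-scale and
distributed optimization; see the survey~\cite{Boyd}.

The problem has the form
\begin{equation}\label{Eq:Prob}
  \begin{array}{ll}
    \text{minimize}   & f(x) + g(y) \\
    \text{subject to} & x \in X,\ y \in Y,\ Ax + By = c\,,
  \end{array}
\end{equation}
with $X \subset \R^{n_1}$, $Y \subset \R^{n_2}$, $A \in \R^{m \times n_1}$,
$B \in \R^{m \times n_2}$, and $c \in \R^m$. Fix $\rho > 0$ and form the augmented
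Lagrangian
\[
  L_\rho(x,y;\lambda) = f(x) + g(y) + \lambda^\top(Ax + By - c)
  + \frac{\rho}{2}\|Ax + By - c\|^2\,.
\]
From an arbitrary $(y^0,\lambda^0) \in \R^{n_2} \times \R^m$, ADMM computes, for
$k = 0,1,\dots$,
\begin{equation}\label{Eq:Alg}
  \left\{
  \begin{array}{l}
    x^{k+1} \in \argmin_{x \in X} L_\rho(x,y^k;\lambda^k) \\[4pt]
    y^{k+1} \in \argmin_{y \in Y} L_\rho(x^{k+1},y;\lambda^k) \\[4pt]
    \lambda^{k+1} = \lambda^k + \rho(Ax^{k+1} + By^{k+1} - c)\,.
  \end{array}
  \right.
\end{equation}

Building on~\cite{BT,Boyd}, Mota, Xavier, Aguiar, and P\"uschel~\cite{Mota} proved
that all three sequences converge when $X$ and $Y$ are polyhedral and $A$ and $B$
have full column rank. This note gives a simpler proof of their result. We examine
the algorithm just after the $x$-update, when its state is
$(x^{k+1},y^k,\lambda^k)$. At that moment the one vector
\begin{equation}\label{Eq:Residual}
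  s^k := Ax^{k+1} + By^k - c
\end{equation}
measures both infeasibility and the failure of stationarity, and it is also the
vector that the usual Lyapunov function controls most easily.

\section{Proof of Convergence}

The result is Theorem~1 of~\cite{Mota}.

\begin{thm}[Convergence of ADMM]\label{thm:ADMM}
Suppose that
\begin{enumerate}
  \item the functions $f:\R^{n_1} \to \R$ and $g:\R^{n_2} \to \R$ are convex;
  \item the sets $X$ and $Y$ are polyhedra;
  \item problem~\eqref{Eq:Prob} has a solution, with optimal value $p^\star$;
  \item each of $A$ and $B$ has linearly independent columns.
\end{enumerate}
Then the iterates~\eqref{Eq:Alg} exist, and
\begin{enumerate}
  \item $f(x^k) + g(y^k) \to p^\star$;
  \item $\{(x^k,y^k)\}$ converges to a solution of~\eqref{Eq:Prob};
  \item $\{\lambda^k\}$ converges to a solution of the dual problem
  \begin{equation}\label{Eq:Dual}
    \underset{\lambda}{\text{maximize}} \quad
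    F(\lambda) + G(\lambda) - \lambda^\top c\,,
  \end{equation}
  where $F(\lambda) = \inf_{x \in X}(f(x) + \lambda^\top Ax)$ and
  $G(\lambda) = \inf_{y \in Y}(g(y) + \lambda^\top By)$.
\end{enumerate}
\end{thm}

Earlier proofs follow two main routes. The direct
ones~\cite{BT,Boyd,Mota,CST} study $(x^k,y^k,\lambda^k)$ and must send two
residuals to zero, $Ax^k + By^k - c$ and $B(y^k - y^{k-1})$. For this they compare
the iterates with a solution and also with each other. In~\cite{Mota,CST},
convergence of the objective and optimality of the dual limit then each receive a
separate argument. The second route~\cite{Gabay83,EB}, presented in tutorial form
in~\cite{EY}, passes to the dual and identifies ADMM with Douglas--Rachford
splitting~\cite{LM}. It applies a convergence theorem for that method or for
averaged maps, and translates the conclusion back to $x^k$, $y^k$, and
$\lambda^k$. Svaiter~\cite{Svaiter} and Bauschke and Moursi~\cite{BM} give short
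proofs of the Douglas--Rachford theorem, in the more general setting of monotone
operators on a Hilbert space; to obtain Theorem~\ref{thm:ADMM} from them, one
still needs the reduction and the translation. The proof below does without the
second residual, the comparison of consecutive iterates, the separate limit
arguments, and the reduction to another algorithm.

What we contribute is this shorter path; its ingredients are known. The Lyapunov
function is that of~\cite{Boyd,Mota}, and recentering it at a limit point is the
classical Fej\'er argument, also used in~\cite{Mota}.
Inequality~\eqref{Eq:Descent} occurs as an intermediate step in~\cite{Boyd,Mota}
and is a case of~\cite[(20)]{CST}. Its Douglas--Rachford forms
are~\cite[Lemma~3.1]{Svaiter} and~\cite[Theorem~2.7(iv)]{BM}, and these two papers
are the closest in substance to ours. In particular, our vector $e + a$ is the
error in the Douglas--Rachford variable, through which the computation
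in~\cite{BM} also passes, and our grouping of the iterates corresponds to that
of~\cite[Proposition~6.1]{BM}. The auxiliary multiplier $\lambda^k + \rho s^k$
appears in He and Yuan~\cite{HY}, and a descent estimate for ADMM that avoids
function values appears, for example, in~\cite{BBC}.

Let $\cX(\lambda) \subset X$ and $\cY(\lambda) \subset Y$ be the sets on which the
infima $F(\lambda)$ and $G(\lambda)$ are attained. We call $(x,y,\lambda)$ a
\emph{KKT point} if
\begin{equation}\label{Eq:KKT}
  x \in \cX(\lambda)\,, \qquad y \in \cY(\lambda)\,, \qquad Ax + By = c\,.
\end{equation}
We quote two textbook facts, neither of which concerns the algorithm. First, a
convex function $h:\R^n \to \R$ is continuous and has an affine minorant. The
second is the Lagrange multiplier theorem~\cite[Proposition~5.2.1]{Bertsekas},
from which~\cite{Mota} also starts: for such an $h$ and a polyhedron $P$, if
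$\inf\{h(z) : z \in P,\ Mz = c\}$ is finite, then it equals
$\inf_{z \in P}\bigl(h(z) + \lambda^\top(Mz - c)\bigr)$ for some $\lambda$.

One standard lemma handles both subproblems of~\eqref{Eq:Alg}.

\begin{lem}\label{lem:Step}
Let $\phi$ be a real-valued convex function on a convex set $Z$. If $\hat z$
minimizes $\phi(z) + \lambda^\top Mz + \frac{\rho}{2}\|Mz + d\|^2$ over $Z$, then
it also minimizes
$\ell(z) := \phi(z) + \bigl(\lambda + \rho(M\hat z + d)\bigr)^\top Mz$ over $Z$.
\end{lem}

\begin{proof}
Up to a constant, the first function is
$\ell(z) + \frac{\rho}{2}\|M(z - \hat z)\|^2$. Compare its values at $\hat z$ and
at $\hat z + t(z - \hat z)$, where $z \in Z$ and $0 < t \le 1$. As $\ell$ is
convex,
$0 \le t\bigl(\ell(z) - \ell(\hat z)\bigr) + \frac{\rho}{2}t^2\|M(z - \hat z)\|^2$.
Divide by $t$ and let $t \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ADMM}]
The iterates exist because $X$ and $Y$ are nonempty and closed, and assumptions~1
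and~4 make the functions minimized in~\eqref{Eq:Alg} continuous and coercive. By
Lemma~\ref{lem:Step}, for all $k \ge 0$,
\begin{equation}\label{Eq:Iterates}
  x^{k+1} \in \cX(\lambda^k + \rho s^k)\,, \qquad
  y^{k+1} \in \cY(\lambda^{k+1})\,.
\end{equation}
By the multiplier theorem, there is a $\lambda$ for which any solution
of~\eqref{Eq:Prob} minimizes $f(x) + g(y) + \lambda^\top(Ax + By - c)$ over
$X \times Y$. This function is separable, so a KKT point exists. We claim that,
for \emph{every} KKT point $(x^\star,y^\star,\lambda^\star)$, the quantity
\[
  V^k := \|\lambda^k - \lambda^\star\|^2 + \rho^2\|B(y^k - y^\star)\|^2
\]
satisfies
\begin{equation}\label{Eq:Descent}
  V^{k+1} \le V^k - \rho^2\|s^k\|^2 \qquad (k \ge 0)\,.
\end{equation}

\mypar{Proof of~\eqref{Eq:Descent}}
Put
\[
  a = \rho A(x^{k+1} - x^\star)\,, \qquad
  b = \rho B(y^k - y^\star)\,, \qquad
  e = \lambda^k - \lambda^\star\,,
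\]
and let $b_+$ and $e_+$ be $b$ and $e$ with $k+1$ in place of $k$. Since
$Ax^\star + By^\star = c$, we have $\rho s^k = a + b$ and $e_+ = e + a + b_+$.

If $x \in \cX(\lambda)$, then, because $x^\star \in \cX(\lambda^\star)$,
\[
  \lambda^\top A(x - x^\star) \;\le\; f(x^\star) - f(x)
  \;\le\; {\lambda^\star}^\top A(x - x^\star)\,,
\]
so $(\lambda - \lambda^\star)^\top A(x - x^\star) \le 0$. The same holds for
$\cY$, $g$, and $B$. Thus~\eqref{Eq:Iterates} gives $(e + a + b)^\top a \le 0$ and
$e_+^\top b_+ \le 0$, and therefore
\begin{align*}
  V^{k+1} &= \|e_+\|^2 + \|b_+\|^2 \;\le\; \|e_+ - b_+\|^2 \;=\; \|e + a\|^2 \\
          &= \|e\|^2 + \|b\|^2 - \|a + b\|^2 + 2(e + a + b)^\top a
             \;\le\; V^k - \rho^2\|s^k\|^2\,.
\end{align*}

\mypar{Proof that some limit point is a KKT point}
By~\eqref{Eq:Descent}, $V^k \le V^0$ and $\rho^2\sum_k \|s^k\|^2 \le V^0$. Hence
$s^k \to 0$, and $\lambda^k$, $By^k$, and $Ax^{k+1} = c - By^k + s^k$ are bounded.
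Since $A$ and $B$ have left inverses, $\{(x^{k+1},y^k,\lambda^k)\}$ is bounded, so
a subsequence converges to some $(\bar x,\bar y,\bar\lambda)$ in the closed set
$X \times Y \times \R^m$. For $k \ge 1$, \eqref{Eq:Residual}
and~\eqref{Eq:Iterates} say that
\[
  x^{k+1} \in \cX(\lambda^k + \rho s^k)\,, \qquad
  y^k \in \cY(\lambda^k)\,, \qquad
  Ax^{k+1} + By^k = c + s^k\,,
\]
which is~\eqref{Eq:KKT} perturbed by $s^k$ alone. The inequalities that define
$\cX$ and $\cY$ pass to the limit because $f$ and $g$ are continuous. So
$(\bar x,\bar y,\bar\lambda)$ is a KKT point.

\mypar{Proof of claims 1--3}
Define $V^k$ using this KKT point. It is nonincreasing by~\eqref{Eq:Descent} and
tends to $0$ along the subsequence, so $V^k \to 0$. Hence
$\lambda^k \to \bar\lambda$, $By^k \to B\bar y$, and
$Ax^{k+1} = c - By^k + s^k \to A\bar x$. The left inverses give
$(x^k,y^k) \to (\bar x,\bar y)$.

By the definitions of $F$ and $G$, we have
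$F(\lambda) + G(\lambda) - \lambda^\top c \le f(x) + g(y)$ for every $\lambda$ and
every feasible $(x,y)$. By~\eqref{Eq:KKT}, equality holds at
$(\bar x,\bar y,\bar\lambda)$. So $(\bar x,\bar y)$ solves~\eqref{Eq:Prob} and
$\bar\lambda$ solves~\eqref{Eq:Dual}, which proves claims~2 and~3. Claim~1 follows
from claim~2 by continuity.
\end{proof}

\end{document}
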